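\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algpseudocode}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LOC}{\mathrm{LOC}}

\begin{document}
\title{Context-Aware Caching without Coordination: The VC Dimension of Coverage Governs the Worst-Case Loss for Independent Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A context-aware cache chooses its content after observing the users connected to it. When coverage areas overlap, the best content for one cache depends on users that only other caches can see, and collecting this information in every time slot is expensive. We bound the loss from doing without it. Suppose that the locations and contexts of different users are independent, and that their distributions and the content popularity are known. We show that caches which see only their own users can obtain a fraction $1/(16\sqrt d)$ of the expected hits of a central oracle which sees all users, where $d$ is the VC dimension of the coverage areas. For discs this is an absolute constant, however dense the network. In the worst case the bound is tight up to a factor $O(\sqrt{\log d})$, and a family of coverage shapes has bounded loss if and only if its VC dimension is finite. Without independence, the worst-case loss factor is $\sqrt\Delta/2+O(1)$ when at most $\Delta$ caches cover a location, even for $d=2$. Finally, for independent users, i.i.d.\ time slots and H\"older continuous popularity, we give a learning algorithm in which caches exchange no messages and observe only their own users and hits. It obtains a fraction $1/(32\sqrt d)$ up to sublinear regret, but it is not computationally efficient.
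\end{abstract}

\section{Introduction}

Caches at small base stations and wireless infostations serve small, changing populations of users. The content worth storing therefore depends on who is connected. M\"uller, Atan, van der Schaar and Klein~\cite{MASK} turned this observation into \emph{context-aware proactive caching}: in each time slot, a caching entity observes the contexts of its users and then refreshes its cache. They proved that a single entity can learn to do this optimally.

In a dense network, a user is covered by several entities, and a second copy of a file is of no use to that user. The last experiment in~\cite{MASK} shows the difficulty. At large overlap, letting two entities overhear each other's hits lowers the total number of hits, which the authors attribute to both entities storing the same files. They point out that joint optimization would help, but that it needs coordination or a central planner, at a high cost in communication. This leaves a basic question: \emph{how much of the value of context information can a network collect without coordination?}

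Three obstacles stand in the way. Firstly, the optimal joint placement changes in every slot, so the entities cannot agree on it in advance. Secondly, neighboring entities see partly the same users. Their observations are correlated even if the users are independent, and a chance rise in the demand for one file can attract all of them at once. Thirdly, the statistics of the users are unknown, and an entity observes only its own hits.

We show that for independent users the worst-case loss is governed by the Vapnik--Chervonenkis (VC) dimension $d$ of the coverage areas. We call the ratio between the expected hits of a central oracle and those of the best policy without communication the \emph{price of no coordination}. Our contributions are the following.
\begin{itemize}
\item For independent users with known statistics, we convert any central planner into a local policy that loses a factor of at most $16\sqrt d$ (Theorem~\ref{T1}). For any number of discs in the plane, the price is below $28$.
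\item We construct networks with independent users whose price is at least $\frac1{20}\sqrt{d/\ln d}$ (Theorem~\ref{T2}). Hence, for independent users, finite VC dimension characterizes the families of coverage shapes with bounded price.
\item For arbitrarily dependent users and at most $\Delta$ entities per location, we determine the worst-case price to be $\sqrt\Delta/2$ within an additive $4$ (Theorem~\ref{T3}). Independence reduces this to $O(\sqrt{\log\Delta})$.
\item For independent users, i.i.d.\ slots and H\"older continuous popularity, we show that entities learning separately from their own hits lose a factor of at most $32\sqrt d$, up to sublinear regret (Theorem~\ref{T4}). The learning algorithm takes exponential time.
\end{itemize}

Section~\ref{S2} discusses earlier work and Section~\ref{S3} sets up the model. Section~\ref{S4} presents the caching algorithm, and Section~\ref{S5} bounds the price of no coordination. Learning is treated in Section~\ref{S6} and extensions in Section~\ref{S7}. Section~\ref{S8} closes with open questions. The theorems are proved in the appendices.

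\section{Related Work}\label{S2}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{Guaranteed loss factors against the central oracle, for known statistics and no communication within a slot ($K$ entities, library $F$, cache size $m$).}
\label{Tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Approach & Users & Loss factor\\ \hline
Best static placement & arbitrary & $|F|/m$\\ \hline
Single-cache oracle of \cite{MASK} at every entity & arbitrary & $\Delta$\\ \hline
General bound for submodular welfare \cite{Fujii} & arbitrary & $O(\sqrt K)$\\ \hline
This work, Theorem~\ref{T3} & arbitrary & $\sqrt\Delta/2+4$\\ \hline
This work, Theorem~\ref{T1} & independent & $16\sqrt d$\\ \hline
\end{tabular}
\end{table}

We begin with caching. Shanmugam et al.~\cite{Femto} formulated joint placement under overlapping coverage and gave a centralized greedy $1/2$-approximation. Randomized placement~\cite{BG} and implicit coordination through cache updates~\cite{LN} create diversity among caches for a fixed popularity profile. The online algorithms of~\cite{Paschos,Paria} compete with the best static placement in hindsight. A static placement can be worse than our benchmark by a factor $|F|/m$, as a single user with a uniformly random favorite file shows. The guarantee of~\cite{MASK} is against a benchmark that reacts to the current users, but it concerns one entity.

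Next, we turn to decisions under partial information. Papadimitriou and Yannakakis~\cite{PY} studied the loss when each agent sees only part of a linear program. The role of information in submodular and coverage problems is studied in~\cite{Grimsman,Ferguson}. The closest result is due to Fujii~\cite{Fujii}, whose \emph{strategy representability gap} is the reciprocal of our price. For $K$ agents with submodular welfare, he shows that the worst-case gap is $1-1/e$ if the agents' observations are independent, and $\Theta(1/\sqrt K)$ in general. Shared users make the observations dependent, so only the second bound applies to overlapping caches. Theorem~\ref{T3} is a local and sharper counterpart of that bound for coverage objectives. Our main results, Theorems~\ref{T1} and~\ref{T2}, concern the case in between, where agents observe overlapping subsets of independent variables. To our knowledge, no bound in terms of the VC dimension was known for this problem. Table~\ref{Tab} compares the guarantees.

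Several of our tools are established. Acting optimally for a sampled state of the world is a standard device in Bayesian games and is used in~\cite{Fujii}. Our key maximal inequality combines Bourgain's symmetrization argument (see~\cite[Ch.~10]{OD}), hypercontractivity~\cite{Bonami} and chaining with Haussler's bound~\cite{Haussler}. This combination is familiar from degenerate $U$-processes~\cite{dlPG}; see~\cite{MY} for processes of growing order. We apply the inequality by the duality that is classically used with Doob's inequality. The learning result uses exponential weights over policies~\cite{Auer,Kale} and the welfare argument for valid utility games~\cite{Vetta,Blum}. The new ingredients are the dilution step of Section~\ref{S4}, its analysis through a maximal inequality, and the lower bound constructions.

\section{System Model}\label{S3}

\subsection{Caching Entities with Overlapping Coverage}

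There are $K$ caching entities and a finite library $F$. Entity $k$ stores up to $m$ files, where $1\le m\le|F|$, and has a coverage area $A_k$ in a location space $\mathcal L$. The \emph{overlap} $\Delta$ is the largest number of entities that cover one location. A \emph{zone} is a maximal set of locations covered by the same entities.

A finite set of locations is \emph{shattered} if each of its subsets is its intersection with some $A_k$. The VC dimension is the largest size of a shattered set. Throughout, $d\ge1$ is an integer upper bound on it. Discs in the plane have VC dimension $3$, and sectors or polygons with a bounded number of sides have bounded VC dimension. Each point of a shattered set of size $j$ lies in at least $2^{j-1}$ areas, so the VC dimension never exceeds $1+\log_2\Delta$.

\subsection{Users and Context-Specific Content Popularity}

There are $n$ potential users. The \emph{state} $X_i$ of user $i$ in a slot consists of a location, a context $\theta\in[0,1]^D$ and a service type $s$ from a finite set $S$. An absent user has a dummy location outside all areas. We write $X_i\in A_k$ if the location lies in $A_k$, and we put $X=(X_1,\dots,X_n)$. All spaces are standard Borel, and all sets and maps are measurable.

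As in~\cite{MASK}, a user with context $\theta$ makes a random number of requests for file $f$, which lies in $[0,R_{\max}]$ and has mean $\mu_f(\theta)$. A hit has weight $v_sw_f$, with known weights $1\le v_s\le v_{\max}$ and $1\le w_f\le w_{\max}$. The weighted expected demand of a user in state $x$ is $u_f(x)=v_sw_f\mu_f(\theta)$.

\subsection{Formal Problem Formulation}

A placement $C=(C_1,\dots,C_K)$ \emph{serves} the pair $(i,f)$ if some entity $k$ has $X_i\in A_k$ and $f\in C_k$. Its expected number of weighted hits is
\[
H(X,C)=\sum_{i=1}^n\sum_{f\in F}u_f(X_i)\,\one\{C\text{ serves }(i,f)\}.
\]
A \emph{planner} is a map $\Phi$ from $X$ to a placement $(\Phi_1(X),\dots,\Phi_K(X))$. The \emph{central oracle} is an optimal planner, and its value is
\[
\OPT=\E\max_C H(X,C).
\]
For $K=1$, this is the oracle that defines the regret in~\cite{MASK}.

The \emph{view} of entity $k$ is $V_k=\{(i,X_i):X_i\in A_k\}$. In a \emph{local policy}, each $C_k$ is a function of $V_k$ and of a random seed that is independent of $X$ and may be shared. The policy may be designed with full knowledge of the network, the popularity and the distribution of $X$. Let $\LOC$ be the supremum of $\E H(X,C)$ over local policies. Assuming $\OPT>0$, the price of no coordination is $\OPT/\LOC$.

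The obvious local policy lets every entity cache the $m$ files most demanded in its own area. It obtains at least $\OPT/\Delta$, since the local optima sum to at least the central optimum and count each pair at most $\Delta$ times. It can be this bad even for identical discs. If $\Delta$ entities with $m=1$ share one area, and $\Delta$ files have almost equal demand, then all entities store the same file.

\section{A Context-Aware Caching Algorithm without Coordination}\label{S4}

A natural improvement is to let each entity guess the users it cannot see, run a common planner on the completed picture, and store its own share of the result. Each entity then behaves as it would under the planner, on average. The entities may, however, still react together to the same fluctuation, so that a file is sometimes stored far too often and otherwise not at all.

Our algorithm weakens this common reaction by discarding most of what the entity observes. The entity starts from a fictitious population and inserts each of its true users with a small probability $\rho$. Insertion alone would overpopulate the entity's area, so fictitious users in the area are redrawn with the same probability. The resulting population has exactly the distribution of $X$ when users are independent. We call the algorithm \emph{Context-Aware Caching with Dilution} (CAD); see Fig.~\ref{Alg}. All random draws are independent across entities and independent of $X$.

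\begin{figure}[!t]
\textbf{CAD at entity $k$}
\begin{algorithmic}[1]
\State Input: a planner $\Phi$ common to all entities, and $\rho\in(0,1/2]$
\State Draw two independent samples $X',X''$ from the distribution of $X$
\State Observe the view $V_k$
\For{$i=1,\dots,n$}
\State Set $Y_i=X'_i$
\State Draw a mode \emph{insert}, \emph{redraw} or \emph{keep}, with probabilities $\rho$, $\rho$ and $1-2\rho$
\State If the mode is \emph{insert} and $X_i\in A_k$, set $Y_i=X_i$
\State If the mode is \emph{redraw} and $X'_i\in A_k$, set $Y_i=X''_i$
\EndFor
\State Cache $\Phi_k(Y)$
\end{algorithmic}
\caption{Pseudocode of CAD.}
\label{Alg}
\end{figure}

CAD calls the planner once per entity. If slots are i.i.d., the samples can be records of earlier slots, with different slots for different entities. They can be distributed once and then reused, because the guarantee below holds in expectation.

\section{Analysis of the Price of No Coordination}\label{S5}

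\subsection{Independent Users}

\begin{Assumption}\label{A1}
The states $X_1,\dots,X_n$ are independent.
\end{Assumption}

The users need not be identically distributed, and the location, context and service type of one user may depend on each other arbitrarily.

\begin{Theorem}[Upper bound]\label{T1}
Let Assumption~\ref{A1} hold, and let the coverage areas have VC dimension at most $d$. Run CAD with any planner $\Phi$ and $\rho=1/(8\sqrt d)$. Then for every user $i$ and file $f$, almost surely,
\[
\Prob\bigl(\text{CAD serves }(i,f)\mid X_i\bigr)\ \ge\ \frac1{16\sqrt d}\,\Prob\bigl(\Phi(X)\text{ serves }(i,f)\mid X_i\bigr).
\]
In particular, $\OPT/\LOC\le16\sqrt d$.
\end{Theorem}

The proof is in Appendices~\ref{ApA} and~\ref{ApB}. The bound does not involve $K$, $n$, $m$, $|F|$ or $\Delta$. It holds user by user, so every service type keeps the stated fraction of what the planner would give it. With the greedy planner of~\cite{Femto}, CAD runs in polynomial time and obtains at least $\OPT/(32\sqrt d)$. We have not optimized the constant, and for small overlap the bounds in terms of $\Delta$ in Table~\ref{Tab} are numerically better.

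Discarding all but a fraction of order $1/\sqrt d$ of the observations may look wasteful. In the worst case, no local policy does much better.

\begin{Theorem}[Lower bound]\label{T2}
Let $r\ge2$, $N\ge r^{3/2}$ and $m\ge1$ be integers. Consider $N$ locations and one entity for every set of $r$ locations. There are a library, a content popularity and independent users for which
\[
\frac{\OPT}{\LOC}\ \ge\ \frac1{20}\sqrt{\frac r{\ln r}}.
\]
\end{Theorem}

\begin{Corollary}[Worst-case price]\label{C1}
Under Assumption~\ref{A1}, the following statements hold for the supremum of the price over all instances of the given kind.
\begin{enumerate}
\item For VC dimension at most $d\ge2$, it lies between $\frac1{20}\sqrt{d/\ln d}$ and $16\sqrt d$.
\item For areas taken from a fixed family $\mathcal A$, it is finite if and only if $\mathcal A$ has finite VC dimension.
\item For areas consisting of at most $r\ge2$ zones each, it lies between $\frac1{20}\sqrt{r/\ln r}$ and $8\sqrt{r/\ln r}$.
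\item For overlap at most $\Delta$, it is at most $16\sqrt{1+\log_2\Delta}$, and it is $\Omega(\sqrt{\log\Delta}/\log\log\Delta)$ as $\Delta\to\infty$.
\end{enumerate}
\end{Corollary}

Both results are proved in Appendix~\ref{ApC}. By part 3, the logarithm in Theorem~\ref{T2} cannot be removed for the networks used there.

\subsection{Dependent Users}

Assumption~\ref{A1} cannot be dropped. Without it, the worst-case price is polynomial in the overlap, even at VC dimension two.

\begin{Theorem}[Price for dependent users]\label{T3}
For every joint distribution of the users and every network with overlap at most $\Delta$,
\[
\OPT/\LOC\le\sqrt\Delta/2+4.
\]
Conversely, for every $\Delta\ge1$ and $\delta>0$ there is an instance with overlap $\Delta$, VC dimension at most $2$ and $m=1$ in which $\OPT/\LOC\ge\sqrt\Delta/2-\delta$.
\end{Theorem}

The proof is in Appendix~\ref{ApD}. In the hard instance, an entity cannot tell whether a file is popular only in its own area or throughout the network.

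\section{Learning without Coordination and Analysis of the Regret}\label{S6}

We now let the popularity, the distribution of the users and the coverage areas be unknown. The system runs for $T$ slots, and the entities never exchange messages. We use the similarity assumption of~\cite{MASK}.

\begin{Assumption}\label{A2}
There are $L>0$ and $\alpha\in(0,1]$ such that $|\mu_f(\theta)-\mu_f(\theta')|\le L\|\theta-\theta'\|^\alpha$ for all $f,\theta,\theta'$, where the norm is Euclidean.
\end{Assumption}

\begin{Assumption}\label{A3}
In each slot, the state vector is a fresh copy of $X$, independent of the past. At most $U_{\max}$ users lie in any one area. Each user ranks the entities covering it, and a request is served by the first of them that holds the file. Given the past and the current states, the demands have the means specified by $\mu$, and the demands and rankings are independent of the entities' current random choices.
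\end{Assumption}

An entity knows its index and the parameters $T,K,n,m,F,S,D,\alpha,U_{\max},R_{\max}$, together with the weights. For each connected user it observes the identity, context and service type, and the list of entities in range of that user. At the end of a slot it observes its own weighted hits for each file it has cached.

The link to Theorem~\ref{T1} is that CAD has a short description once its random draws are fixed. Partition $[0,1]^D$ into $h^D$ equal cubes, where $h=\lceil T^{1/(2\alpha+D)}\rceil$. The \emph{coarse state} of a user consists of the set of entities covering it, the cube of its context and its service type. A \emph{table} $\hat\mu$ assigns to each file and cube a multiple of $R_{\max}/T$ in $[0,R_{\max}]$. Let $\hat H$ be $H$ with $\hat\mu$ in place of $\mu$; it depends only on coarse states. Let $\Phi^{\hat\mu}$ be the planner that maximizes $\hat H$ using exactly $m$ files per entity, with ties broken lexicographically.

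A \emph{rule} is a triple $\pi=(\hat\mu,y,I)$ of a table, a vector $y$ of $n$ coarse states and a set $I$ of users. To apply it, entity $k$ overwrites $y_i$ with the true coarse state for each connected user $i\in I$, and caches the output of $\Phi_k^{\hat\mu}$ on the resulting vector. We denote this set of files by $\pi(V_k)$. The set $\Pi$ of all rules satisfies
\[
\Lambda:=\ln|\Pi|=|F|h^D\ln(T+1)+n\ln\bigl(2^{K+1}h^D|S|\bigr).
\]
In the algorithm L-CAD of Fig.~\ref{Alg2}, each entity runs exponential weights over $\Pi$ to maximize its own hits, using private randomness. It does not need to know $d$. We write $W_{\max}=U_{\max}v_{\max}w_{\max}R_{\max}$.

\begin{figure}[!t]
\textbf{L-CAD at entity $k$}
\begin{algorithmic}[1]
\State Set $\eta=\sqrt{2\Lambda/(m|F|T)}$ and let $\omega_1$ be the uniform distribution on $\Pi$
\For{$t=1,\dots,T$}
\State Observe $V_{k,t}$, draw $\pi_t$ from $\omega_t$ and cache $C_{k,t}=\pi_t(V_{k,t})$
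\State Observe the own weighted hits $W_{k,t}(f)$ for $f\in C_{k,t}$
\State Let $P_t(f)=\sum_\pi\omega_t(\pi)\one\{f\in\pi(V_{k,t})\}$
\State Let $\hat\ell_t(f)=(1-W_{k,t}(f)/W_{\max})/P_t(f)$ for $f\in C_{k,t}$, and $\hat\ell_t(f)=0$ otherwise
\State Let $\hat L_t(\pi)=\sum_{f\in\pi(V_{k,t})}\hat\ell_t(f)$ and $\omega_{t+1}(\pi)\propto\omega_t(\pi)e^{-\eta\hat L_t(\pi)}$
\EndFor
\end{algorithmic}
\caption{Pseudocode of L-CAD.}
\label{Alg2}
\end{figure}

\begin{Theorem}[Bound for the approximate regret]\label{T4}
Let Assumptions~\ref{A1}--\ref{A3} hold, let the coverage areas have VC dimension at most $d$, and let every entity run L-CAD. If $W_t$ denotes the weighted hits of the network in slot $t$, then
\[
\frac{T\cdot\OPT}{32\sqrt d}-\E\sum_{t=1}^TW_t\le KU_{\max}v_{\max}w_{\max}\left(\frac{mLD^{\alpha/2}T}{h^\alpha}+mR_{\max}+R_{\max}\sqrt{\frac{m|F|T\Lambda}2}\right).
\]
The right-hand side is $O\bigl(T^{\frac{\alpha+D}{2\alpha+D}}\sqrt{\log T}\bigr)$, with a coefficient polynomial in $K$, $n$, $m$ and $|F|$.
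\end{Theorem}

The proof is in Appendix~\ref{ApE}. The exponent of $T$ does not depend on the number of users or entities, although the number of possible views is exponential. The result is statistical, since L-CAD stores exponentially many weights.

The factor $32\sqrt d$ is optimal in the worst case up to $O(\sqrt{\log d})$. The instance of Theorem~\ref{T2} can be chosen to satisfy Assumption~\ref{A2}, and with i.i.d.\ slots the entire past acts as a shared seed. So even entities that pool all their past observations obtain at most $\LOC$ per slot.

\section{Extensions}\label{S7}

\subsection{Poisson Arrivals, Groups and Public Events}

The proof of Theorem~\ref{T1} uses only that each state has a location and nonnegative demands. A ``user'' may therefore be the whole population of one zone, with arbitrary dependence inside the zone. This covers users arriving as an inhomogeneous, independently marked Poisson process of finite total intensity, since the populations of different zones are then independent. It also suffices that independence holds conditionally on a variable seen by all entities, such as the time of day. CAD is then run with the conditional distribution.

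\subsection{Unequal Sizes and Delivery Delays}

Every entity stores an output of the planner. Theorem~\ref{T1} thus remains true for unequal cache and file sizes. It also holds for the delay objective of~\cite{Femto}, in which a request earns the largest saving $b_k(X_i)\ge0$ among the covering entities that hold the file. This maximum is the integral over $\lambda>0$ of the indicator that some covering entity with $b_k(X_i)>\lambda$ holds the file. For each $\lambda$, Appendix~\ref{ApB} applies with the definition of $a_k$ restricted to those entities.

\section{Conclusion}\label{S8}

For independent users, the worst-case loss from placing content without coordination is the square root of the VC dimension of the coverage areas, up to a factor $O(\sqrt{\log d})$. For simple coverage shapes it stays bounded at any density. With i.i.d.\ slots and H\"older continuous popularity, the same order is reached by entities that learn from their own hits alone. For dependent users, the worst-case loss grows as the square root of the overlap. Two questions remain open: whether the upper bound can be lowered to $O(\sqrt{d/\log d})$, and whether Theorem~\ref{T4} can be matched in polynomial time.

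\appendices

\section{A Maximal Inequality for Dilution}\label{ApA}

Let Assumption~\ref{A1} hold. For a bounded function $g$ of the states, let $Q_kg(x)$ be the expectation of $g(Y)$ when entity $k$ runs CAD on $X=x$. Let $E_i$ be the operator that averages over coordinate $i$, let $D_i=\mathrm{Id}-E_i$, and let $\chi_{k,i}$ be multiplication by $\one\{x_i\in A_k\}$. Operators on different coordinates commute.

On coordinate $i$, the modes \emph{insert}, \emph{redraw} and \emph{keep} act as $E_i+\chi_{k,i}D_i$, as $E_i-E_i\chi_{k,i}D_i$ and as $E_i$, respectively. Given $X$, the coordinates of $Y$ are independent. Hence
\begin{equation}\label{Q}
Q_k=\prod_{i=1}^n\bigl(E_i+\rho D_i\chi_{k,i}D_i\bigr).
\end{equation}
Thus $Q_k$ is self-adjoint with respect to the distribution of $X$. Since $Q_k1=1$, it also preserves expectations.

\begin{Lemma}\label{L1}
Every bounded $g$ satisfies $\E\max_k(Q_kg)^2\le M\,\E g^2$, where
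\begin{enumerate}
\item[(a)] $M=12$, if the VC dimension is at most $d$ and $\rho=1/(8\sqrt d)$;
\item[(b)] $M=e^{4\rho^2r}$, if each area consists of at most $r$ zones and $\rho\le1/2$.
\end{enumerate}
\end{Lemma}

We use two published results. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of $X$, and let $\varepsilon_J=\prod_{i\in J}\varepsilon_i$.
\begin{itemize}
\item \emph{Hypercontractivity}~\cite{Bonami},~\cite[Ch.~9--10]{OD}. For real $b_J$ and $p\ge2$,
\[
\Bigl\|\sum_Jb_J\varepsilon_J\Bigr\|_p^2\le\sum_J(p-1)^{|J|}b_J^2.
\]
\item \emph{Packing bound}~\cite{Haussler}. Let $\nu$ be a probability measure and $0<\zeta\le1$. If a family of VC dimension at most $d$ satisfies $\nu(B\triangle B')>\zeta$ for all distinct members $B,B'$, then it has at most $e(d+1)(2e/\zeta)^d$ members. This is at most $(32/\zeta)^d$, because $e(d+1)\le(2e)^d$.
\end{itemize}

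\begin{proof}[Proof of Lemma~\ref{L1}]
\emph{Step 1: Decomposition.} For $J\subseteq\{1,\dots,n\}$, let $g_J=\prod_{i\in J}D_i\prod_{i\notin J}E_i\,g$. The function $g_J$ depends only on the coordinates in $J$. These functions are orthogonal and sum to $g$, so $\sum_J\E g_J^2=\E g^2$. Put $\sigma=2\rho$ and $\chi_{k,J}=\prod_{i\in J}\chi_{k,i}$. Expanding~\eqref{Q} gives
\begin{equation}\label{expand}
Q_kg=\sum_J\Bigl(\prod_{i\in J}\tfrac12D_i\Bigr)\bigl[\sigma^{|J|}\chi_{k,J}\,g_J\bigr].
\end{equation}

\emph{Step 2: Symmetrization.} Let $\Psi(z)=\max_kz_k^2$, a convex function on $\mathbb R^K$. Let $a\in\mathbb R^K$, let $b$ be a bounded $\mathbb R^K$-valued function, and let $\tilde X_i$ be an independent copy of $X_i$. By Jensen's inequality, symmetry and convexity, in this order,
\begin{align*}
\E\Psi\bigl(a+\tfrac12(b(X_i)-\E b(X_i))\bigr)
&\le\E\Psi\bigl(a+\tfrac12(b(X_i)-b(\tilde X_i))\bigr)\\
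&=\E\Psi\bigl(a+\tfrac12\varepsilon_i(b(X_i)-b(\tilde X_i))\bigr)
\le\E\Psi\bigl(a+\varepsilon_ib(X_i)\bigr).
\end{align*}
Apply this to the vector~\eqref{expand} for $i=1,\dots,n$ in turn, conditioning on the other states and on the signs already introduced. The terms with $i\notin J$ do not depend on $X_i$ and form $a$. In the other terms, $\frac12D_i$ is replaced by $\varepsilon_i$. The result is
\[
\E\max_k(Q_kg)^2\le\E\max_k\Bigl(\sum_J\sigma^{|J|}\varepsilon_J\chi_{k,J}\,g_J\Bigr)^2.
\]
Now fix $X=x$. Put $c_J=g_J(x)$, $B_k=\{i:x_i\in A_k\}$ and
\[
G_B=\sum_{J\subseteq B}\sigma^{|J|}c_J\varepsilon_J.
\]
By Step 1, it suffices to show that $\E_\varepsilon\max_kG_{B_k}^2\le M\sum_Jc_J^2$.

\emph{Step 3: Chaining for (a).} The family $\{B_k\}$ has VC dimension at most $d$, because a shattered set of users has distinct, shattered locations. Let $c^2=\sum_{J\ne\emptyset}c_J^2$. We may assume $c>0$, since otherwise $G_B=c_\emptyset$ for all $B$. Give user $i$ the mass $\sum_{J\ni i}2^{-|J|}c_J^2$. The total mass is $\sum_J|J|2^{-|J|}c_J^2\le c^2/2$. Let $\nu$ be the normalized measure.

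Take $p=8d$, so that $\sigma^2(p-1)\le1/2$. A set $J$ contained in exactly one of $B$ and $B'$ meets $B\triangle B'$. Hypercontractivity therefore gives
\begin{equation}\label{incr}
\|G_B-G_{B'}\|_p^2\le\sum_{J:\,J\cap(B\triangle B')\ne\emptyset}2^{-|J|}c_J^2\le\frac{c^2}2\,\nu(B\triangle B').
\end{equation}

Use $\nu(B\triangle B')$ as a distance. Let $\mathcal N_0=\{\emptyset\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal subfamily of $\{B_k\}$ with pairwise distances greater than $4^{-j}$. The packing bound gives $|\mathcal N_j|^{1/p}\le32^{1/8}2^{j/4}$. Assign to each $B\in\mathcal N_j$ a parent $B^-\in\mathcal N_{j-1}$ at distance at most $4^{-(j-1)}$. Bounding a maximum of $p$-th powers by their sum and using~\eqref{incr}, we get
\[
\Bigl\|\max_{B\in\mathcal N_j}|G_B-G_{B^-}|\Bigr\|_p\le|\mathcal N_j|^{1/p}\,\frac c{\sqrt2}\,2^{-(j-1)}\le2^{9/8}\,2^{-3j/4}c.
\]
The family is finite. So for large $j$, every $B_k$ is at distance zero from some $B\in\mathcal N_j$, and then $G_{B_k}=G_B$ by~\eqref{incr}. Following parents down to $G_\emptyset=c_\emptyset$ yields
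\[
\Bigl\|\max_k|G_{B_k}|\Bigr\|_2\le|c_\emptyset|+\frac{2^{9/8}}{2^{3/4}-1}\,c\le|c_\emptyset|+3.3\,c.
\]
By the Cauchy--Schwarz inequality, the square of the right-hand side is at most $12(c_\emptyset^2+c^2)$.

\emph{Step 4: Part (b).} For a set $\Gamma$ of zones, let $G^\Gamma$ be the sum of $\sigma^{|J|-|\Gamma|}c_J\varepsilon_J$ over all $J$ whose users occupy exactly the zones in $\Gamma$. Then $G_{B_k}=\sum_\Gamma\sigma^{|\Gamma|}G^\Gamma$, where $\Gamma$ runs over the sets of zones inside $A_k$. By the Cauchy--Schwarz inequality,
\[
\max_kG_{B_k}^2\le(1+\sigma^2)^r\sum_{\text{all }\Gamma}(G^\Gamma)^2.
\]
Since $\sigma\le1$ and the $\varepsilon_J$ are orthonormal, the expectation is at most $e^{\sigma^2r}\sum_Jc_J^2$.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{ApB}

We show that whenever Lemma~\ref{L1} applies with $\rho M\le3/2$, CAD retains a fraction $\rho/2$ of the planner's probability of service. Case (a) satisfies this condition and gives the theorem.

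Fix $i$ and $f$, and condition on $X_i=x$. The other states remain independent. In this proof, $Q_k$ denotes the operator~\eqref{Q} on those $n-1$ coordinates. For a vector $y$ of their states, let $a_k(y)=1$ if $k$ is the smallest index with $x\in A_k$ and $f\in\Phi_k(x,y)$, and let $a_k(y)=0$ otherwise. Then $\sum_ka_k\in\{0,1\}$, and $\beta=\E\sum_ka_k$ is the probability that the planner serves $(i,f)$. We may assume $\beta>0$.

Let $Z=\sum_kQ_ka_k$. Then $0\le Z\le K$ and $\E Z=\beta$. By self-adjointness, the Cauchy--Schwarz inequality and Lemma~\ref{L1},
\[
\E Z^2=\sum_k\E[a_k\,Q_kZ]\le\E\Bigl[\Bigl(\sum_ka_k\Bigr)\max_kQ_kZ\Bigr]\le\sqrt\beta\,\sqrt{M\,\E Z^2}.
\]
Hence $\E Z^2\le M\beta$.

Let $\mathcal E_k$ be the event that entity $k$ draws the mode \emph{insert} for user $i$ and that the other coordinates of its vector $Y$ satisfy $a_k=1$. On $\mathcal E_k$ we have $x\in A_k$, so $Y_i=x$ and $f\in\Phi_k(Y)$. Thus $(i,f)$ is served. Given $X$, the events $\mathcal E_k$ are independent and have probabilities $\rho\,Q_ka_k$. So CAD serves $(i,f)$ with probability at least $\E[1-e^{-\rho Z}]$.

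The function $\psi(z)=(1-e^{-z})/z=\int_0^1e^{-tz}\,dt$ is convex and decreasing. Jensen's inequality for the probability measure with density $Z/\beta$ gives
\[
\E[1-e^{-\rho Z}]=\rho\,\E[Z\psi(\rho Z)]\ge\rho\beta\,\psi\Bigl(\frac{\rho\,\E Z^2}\beta\Bigr)\ge\rho\beta\,\psi(3/2)\ge\frac{\rho\beta}2.
\]
Finally, take $\Phi$ to be the central oracle, multiply by $u_f(x)$, average over $x$, and sum over $i$ and $f$. This gives $\LOC\ge(\rho/2)\OPT$. \hfill$\square$

\section{Proofs of Theorem~\ref{T2} and Corollary~\ref{C1}}\label{ApC}

The lower bounds use users who \emph{want} a single file. Number the files $1,\dots,|F|$, set all weights to one, and let
\[
\mu_f(\theta)=\kappa\max\bigl\{0,\,1-\bigl||F|\theta_1-f\bigr|\bigr\}.
\]
A user with $\theta_1=f/|F|$ has expected demand $\kappa$ for $f$ and none for other files. For small $\kappa>0$, Assumption~\ref{A2} holds. The price does not depend on $\kappa$, so we count hits in units of $\kappa$.

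\begin{proof}[Proof of Theorem~\ref{T2}]
Let $K=\binom Nr$, $|F|=mK$ and $q=r/N$. For each location and each file there is one user who wants that file and is present at that location with probability $q$, independently of all others. The number $N_f$ of present users who want $f$ is binomial with mean $r$.

\emph{The oracle.} An integer mean of a binomial distribution is also a median~\cite{KB}, so $\Prob(N_f\ge r)\ge1/2$. If $N_f\ge r$, let $f$ choose $r$ of the locations where it is wanted, uniformly at random, and nominate the entity with that area. By symmetry, $f$ nominates a given entity with probability at least $1/(2K)$. Different files act independently.

Divide the library into $m$ batches of $K$ files. From each batch, an entity stores one file that nominated it, if there is one. This happens with probability at least $1-e^{-1/2}>1/3$. Each stored file gives $r$ hits, and no file is stored twice. Hence $\OPT\ge mKr/3$.

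\emph{Local policies.} Let $\tau=\sqrt{2r\ln r}\le r$ and $b=r+\tau+1$. By Bernstein's inequality,
\[
\E[N_f\one\{N_f\ge b\}]=r\,\Prob\bigl(\mathrm{Bin}(N-1,q)\ge r+\tau\bigr)\le r\exp\Bigl(-\frac{\tau^2}{2r+2\tau/3}\Bigr)\le r^{1/4}.
\]
So files with $N_f\ge b$ contribute at most $mK\sqrt r$ expected hits.

Let $O_{k,f}$ be the number of present users outside $A_k$ who want $f$. If $N_f<b$, then entity $k$ can serve at most $(b-O_{k,f})_+$ users with $f$. The variable $O_{k,f}$ is independent of $V_k$ and the seed, and hence of $C_k$. Its mean is $r-rq$ and its variance is at most $r$. Since $rq=r^2/N\le\sqrt r$,
\[
\E(b-O_{k,f})_+\le\tau+1+rq+\sqrt r\le\tau+3\sqrt r.
\]
Each entity stores at most $m$ files. Adding the two contributions gives
\[
\LOC\le mK(\tau+4\sqrt r)\le mK\bigl(\sqrt2+4/\sqrt{\ln2}\bigr)\sqrt{r\ln r}\le6.3\,mK\sqrt{r\ln r}.
\]
The ratio of the two bounds is at least $\frac1{20}\sqrt{r/\ln r}$.
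\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
The upper bounds in parts 1, 2 and 4 follow from Theorem~\ref{T1}. For part 3, take $\rho=\frac14\sqrt{\ln r/r}$ in Lemma~\ref{L1}(b). Then $M=r^{1/4}$ and $\rho M\le3/2$, so Appendix~\ref{ApB} bounds the price by $2/\rho$.

For the lower bounds, apply Theorem~\ref{T2} with $N=r^2$. This network has VC dimension at most $r$, at most $r$ zones per area and overlap at most $r^{2r}$. This proves parts 1 and 3, and the choice $r=\lfloor\ln\Delta/(2\ln\ln\Delta)\rfloor$ proves part 4. If $\mathcal A$ has infinite VC dimension, then for every $r$ it shatters some $r^2$ locations. Choose one member of $\mathcal A$ cutting out each $r$-subset, and place users only at these locations. The price is then unbounded as $r$ grows.
\end{proof}

\section{Proof of Theorem~\ref{T3}}\label{ApD}

\emph{Upper bound.} Let $\Phi$ be the central oracle. Each entity $k$ independently draws $Y$ from the conditional distribution of $X$ given $V_k$, and caches $\Phi_k(Y)$.

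Fix $i$ and $f$, and write $u=u_f(X_i)$. Let $a_k$ indicate that $k$ is the smallest index with $X_i\in A_k$ and $f\in\Phi_k(X)$. Put
\[
c=2/\sqrt\Delta,\qquad q_k=\E[a_k\mid V_k],\qquad\bar q_k=\min\{q_k,c\},\qquad z=\sum_k\bar q_k.
\]
The sample of entity $k$ has the same view $V_k$ as $X$. Therefore, given $X$, the pair $(i,f)$ is served with probability at least $1-\prod_k(1-q_k)\ge1-e^{-z}\ge z/(1+z)$.

Both $a_k$ and $q_k$ vanish unless $X_i\in A_k$, and in that case $V_k$ determines $u$. Hence
\[
\E[u\,a_k(c-\bar q_k)]=\E[u\,q_k(c-\bar q_k)]=\E[u\,\bar q_k(c-\bar q_k)].
\]
At most one $a_k$ and at most $\Delta$ of the $\bar q_k$ are nonzero, and $\bar q_k(c-\bar q_k)\le c^2/4=1/\Delta$. It follows that
\[
c\,\E\Bigl[u\sum_ka_k\Bigr]=\E\Bigl[u\sum_k\bigl(a_k\bar q_k+\bar q_k(c-\bar q_k)\bigr)\Bigr]\le\E\bigl[u\,(\min\{c,z\}+\min\{cz,1\})\bigr].
\]
For all $z\ge0$,
\[
\min\{c,z\}+\min\{cz,1\}\le(1+c)^2\frac z{1+z}.
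\]
Indeed, the right-hand side equals $0$, $c+c^2$ and $c+1$ at $z=0$, $c$ and $1/c$, so the inequality holds at these points. The left-hand side is linear between them and constant beyond them, while the right-hand side is concave and increasing. Summing over $i$ and $f$ gives $c\,\OPT\le(1+c)^2\LOC$. Finally, $(1+c)^2/c=1/c+2+c\le\sqrt\Delta/2+4$.

\emph{Lower bound.} Let the locations be the grid $\{1,\dots,N\}^\Delta$ with $N\ge2$, and let the areas be its $K=\Delta N^{\Delta-1}$ axis-parallel lines. The overlap is $\Delta$. Two lines share at most one point, so no three points are shattered.

Let $m=1$, $b=\lceil\sqrt\Delta\rceil$ and $|F|=K+b-1$. Assign distinct \emph{local} files to the $K$ lines uniformly at random, and call the other $b-1$ files \emph{global}. For each location and file there is a user who wants that file. The user is present at that location exactly if the file is global or is the local file of a line through it. Caching the local files shows that $\OPT\ge KN$.

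An entity sees exactly $b$ files that are wanted along its whole line. Permuting the roles of these files does not change its view, so it stores its own local file with probability at most $1/b$. The local file of another line gives it at most one hit. All global files together give at most $(b-1)N^\Delta=(b-1)KN/\Delta$ hits in the network. Thus
\[
\LOC\le KN\Bigl(\frac1b+\frac1N+\frac{b-1}\Delta\Bigr)\le KN\Bigl(\frac2{\sqrt\Delta}+\frac1N\Bigr),
\]
and the claim follows for large $N$. \hfill$\square$

\section{Proof of Theorem~\ref{T4}}\label{ApE}

\emph{Step 1: Good rules exist.} Form a table $\hat\mu$ by rounding the value of each $\mu_f$ at one point of each cube. A placement serves at most $KmU_{\max}$ pairs. By Assumption~\ref{A2}, almost surely and for all placements,
\[
|H-\hat H|\le\xi:=KmU_{\max}v_{\max}w_{\max}\bigl(LD^{\alpha/2}h^{-\alpha}+R_{\max}/T\bigr).
\]
Apply Theorem~\ref{T1} with the popularity $\hat\mu$ and the planner $\Phi^{\hat\mu}$. Under CAD, the expectation of $\hat H$ is at least $(\OPT-\xi)/(16\sqrt d)$.

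Once its samples and modes are fixed, each entity follows a rule in $\Pi$: the set $I$ consists of the users in mode \emph{insert}, and $y$ lists the coarse states used when no insertion occurs. Some outcome of these draws is at least as good as the average. So there are deterministic rules $\pi_1^*,\dots,\pi_K^*$ whose placement $C^*=(\pi_k^*(V_k))_k$ satisfies
\begin{equation}\label{good}
\E H(X,C^*)\ge\frac{\OPT}{16\sqrt d}-2\xi.
\end{equation}

\emph{Step 2: Regret of one entity.} For every $f\in F$, define $W_{k,t}(f)\in[0,W_{\max}]$ as the weighted number of requests for $f$ that entity $k$ would serve in slot $t$ if it held $f$, with the other caches unchanged. For cached files this is the observed value. Put $\ell_t(f)=1-W_{k,t}(f)/W_{\max}$.

Apply $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\ln(1+z)\le z$, to the normalizing constants of the weight updates. This gives the usual inequality
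\[
\sum_t\sum_\pi\omega_t(\pi)\hat L_t(\pi)-\sum_t\hat L_t(\pi_k^*)\le\frac\Lambda\eta+\frac\eta2\sum_t\sum_\pi\omega_t(\pi)\hat L_t(\pi)^2.
\]
Condition on the past, on the current states, demands and rankings, and on the other entities' draws. This fixes $\ell_t$, and by Assumption~\ref{A3} the rule of entity $k$ still has distribution $\omega_t$. Hence $\hat\ell_t(f)$ has conditional mean $\ell_t(f)$ for each file selected by some rule. By the Cauchy--Schwarz inequality,
\[
\sum_\pi\omega_t(\pi)\hat L_t(\pi)^2\le m\sum_fP_t(f)\hat\ell_t(f)^2,
\]
which has conditional mean at most $m|F|$. Every rule selects exactly $m$ files, so differences of losses convert to differences of hits. With the chosen $\eta$,
\begin{equation}\label{reg}
\E\sum_t\Bigl(\sum_{f\in\pi_k^*(V_{k,t})}W_{k,t}(f)-\sum_{f\in C_{k,t}}W_{k,t}(f)\Bigr)\le W_{\max}\sqrt{2m|F|T\Lambda}.
\end{equation}

\emph{Step 3: From own hits to network hits.} Each served request is credited to one entity, so $W_t=\sum_k\sum_{f\in C_{k,t}}W_{k,t}(f)$. Let $W_t^*$ be the weighted hits that the rules $\pi_k^*$ would jointly obtain in slot $t$.

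Consider a request for $f$ that these rules would serve but that is actually missed. Some covering entity $k$ has $f\in\pi_k^*(V_{k,t})$, and no covering entity actually holds $f$. The request is therefore counted in $W_{k,t}(f)$. This shows that
\[
\sum_k\sum_{f\in\pi_k^*(V_{k,t})}W_{k,t}(f)\ge W_t^*-W_t.
\]
Sum~\eqref{reg} over $k$, and use $\E W_t^*=\E H(X,C^*)$ and~\eqref{good}. We obtain
\[
2\,\E\sum_tW_t\ge\frac{T\cdot\OPT}{16\sqrt d}-2T\xi-KW_{\max}\sqrt{2m|F|T\Lambda}.
\]
Dividing by two proves the stated inequality. Its order in $T$ follows from $T^{1/(2\alpha+D)}\le h\le2T^{1/(2\alpha+D)}$. \hfill$\square$

\end{document}
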